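# On the guaranteed speed-up of the multiproposal preconditioned Crank–Nicolson algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiproposal preconditioned Crank–Nicolson algorithm (mpCN) samples a measure defined relative to a Gaussian by evaluating $p$ proposals in parallel. The available general results either bound its gain over ordinary pCN from above, or show that its rate does not deteriorate with $p$. We ask how much it is certain to gain.

We prove that one mpCN step dominates $K$ consecutive pCN steps in the sense of Dirichlet forms, up to a universal constant, as soon as $p\ge K^2a^{-4K}$. Here $a$ is the smallest acceptance probability of pCN. The likelihood need only be measurable, and the dimension may be infinite. We then determine the worst-case gain up to universal constants. Among targets on which optimally tuned pCN has spectral gap at least $g$, the smallest gap of optimally tuned mpCN is of order $\min\{1,\,g(1+\log p/\log(1/g))\}$.

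The multiple-try variant has no such guarantee. It can lose its spectral gap for a Lipschitz potential, even with infinitely many proposals.

**Keywords:** multiproposal Markov chain Monte Carlo, preconditioned Crank–Nicolson (pCN), Dirichlet forms, reverse hypercontractivity.
**MSC 2020 Classifications:** 65C40, 60J05, 60J22, 60E15, 65Y05.

## 1 Introduction

Markov chain Monte Carlo methods are sequential by construction, and parallel hardware does not automatically shorten a chain. Multiproposal methods try to shorten it by examining many candidates at every step. For targets with a Gaussian reference measure, two such methods are the multiproposal pCN algorithm (mpCN) [GHKM24], based on a construction of Tjelmeland [Tje04], and the multiple-try pCN algorithm (MTpCN) [GHKM26].

Carigi, Glatt-Holtz, Mondaini and Senn [CGMS26] proved that both algorithms mix at a rate uniform in $p$ when the potential is bounded and Lipschitz. Their experiments suggest more for mpCN. As $p$ grows, mixing improves and the best step size increases, although the chain stays behind pCN thinned every $p$ steps [CGMS26, Section 5.3.2]. This raises the question studied here.

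> *How many pCN steps is one mpCN step worth, whatever the target?*

### 1.1 Background and Motivation

The known general comparisons limit the gain. Pozza and Zanella [PZ24] showed that $p$ proposals increase a Dirichlet form by a factor of at most $p$. They also showed that the gain in spectral gap is at most polylogarithmic for random-walk proposals on well-conditioned log-concave targets. Caprio, Power and Wang [CPW25] obtained a related upper bound for multiple-try Metropolis, and compared that algorithm with its infinite-proposal limit under moment conditions.

Lower bounds on the gain are known in structured settings. These include scaling limits for product targets [BDM12], discrete model selection [CLLSZ22], and independent proposals with bounded weights [ALV18]. To our knowledge, no lower bound growing with $p$ was known for general targets.

A natural benchmark is pre-fetching [Bro06], which obtains $K$ Metropolis steps in one parallel round by evaluating the whole accept–reject tree of about $2^K$ states. The mpCN cloud is much simpler: its points are drawn independently around one centre, and no intermediate states are examined. We show that it nevertheless matches the logarithmic speed-up of pre-fetching, up to a constant, whenever the pCN acceptance probability is bounded below.

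### 1.2 Overview of the main results

Let $\mathcal X$ be a separable Hilbert space and $\mu_0=\mathcal N(0,\mathcal C)$, with $\mathcal C$ positive definite and trace class. A *target* is any probability measure
$$\mu(dx)=w(x)\,\mu_0(dx),\qquad w\propto e^{-\Phi}:\mathcal X\to[0,\infty)\ \text{ Borel}.$$
We allow $\Phi=+\infty$, and all chains run on $\{w>0\}$. For $s\in[0,1]$, let $Q_s(x,\cdot)$ be the law of $sx+\sqrt{1-s^2}\,\xi$ with $\xi\sim\mu_0$. These kernels are $\mu_0$-reversible, and $Q_sQ_t=Q_{st}$.

The pCN kernel $M_r$, $r\in[0,1)$, proposes $y\sim Q_r(x,\cdot)$ and accepts with probability $1\wedge w(y)/w(x)$. We write
$$a_r(x)=\int\Big(1\wedge\frac{w(y)}{w(x)}\Big)Q_r(x,dy),\qquad \underline a_r=\operatorname*{ess\,inf}_{x\sim\mu}a_r(x).$$

The mpCN kernel $P_{p,\rho}$, $\rho\in[0,1)$, starts from $X_0=x$ and draws a centre $Z\sim Q_\rho(x,\cdot)$. It then draws $X_1,\dots,X_p$ independently from $Q_\rho(Z,\cdot)$, and moves to $X_j$, $0\le j\le p$, with probability proportional to $w(X_j)$.

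Both kernels are $\mu$-reversible. For a $\mu$-reversible kernel $P$, set
$$\mathcal E(P,f)=\frac12\iint (f(x)-f(y))^2\,\mu(dx)P(x,dy),\qquad \operatorname{Gap}(P)=\inf_{f}\frac{\mathcal E(P,f)}{\operatorname{Var}_\mu f}.$$
The optimally tuned gaps are $G(\mu)=\sup_r\operatorname{Gap}(M_r)$ and $G_p(\mu)=\sup_\rho\operatorname{Gap}(P_{p,\rho})$. Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and universal.

**Theorem 1.1.**

1. *Comparison with thinned pCN.* For every target, every $r$ and every integer $K\ge1$, if $p\ge K^2\underline a_r^{-4K}$, then
$$\mathcal E(M_r^K,f)\le 240\,\mathcal E(P_{p,r^{K/2}},f)\qquad\text{for all }f\in L^2_\mu.$$
2. *Worst-case speed-up.* For all $p\ge1$ and $g\in(0,1/2]$,
$$\inf_{\mu:\,G(\mu)\ge g}G_p(\mu)\asymp\min\Big\{1,\ g\Big(1+\frac{\log p}{\log(1/g)}\Big)\Big\}.\tag{1.1}$$
The infimum runs over all spaces, reference measures and targets.
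3. *Failure for MTpCN.* There is a Lipschitz potential for which $G(\mu)>0$, while MTpCN has no spectral gap for any $\rho$ and any finite $p\ge2$.

The choice $\rho=r^{K/2}$ gives each mpCN proposal the law of $K$ pCN proposals made in succession. We have not optimized the constants. The results describe the order of growth in $p$, rather than the gain for a small cloud.

### 1.3 Elements of the proofs

An ordering of the off-diagonal parts of the kernels cannot give item 1. The kernel $M_r^K$ mixes paths with different numbers of accepted moves. In infinite dimensions, those with fewer than $K$ accepted moves have a law singular to the mpCN proposal.

Instead, given $f$, we construct $F$ such that
$$\|f-F\|_{L^2_\mu}^2+K\,\mathcal E(M_r,F)\le C\,\mathcal E(P_{p,\rho},f).$$
Andrieu and Power [AP26] use this kind of splitting to transfer Poincaré inequalities from diffusions to Markov chains. Their smoothing kernel is differentiable, with a bound on its score. Here the likelihood has no regularity, so we smooth by averaging over the centre $Z$.

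There are three steps. First, $\mathcal E(P_{p,\rho},f)$ controls $f(x)-h(Z)$ for a suitable function $h$, but only at *good* centres, whose cloud is likely to compete with $x$. Second, reverse hypercontractivity turns a chance $\underline a_r^K$ for one proposal into a chance $1-1/K$ of a good centre. Third, we let $F(x)$ be the average of $h$ over the good centres. Half a pCN step carries at most a fraction $1/K$ of the variance of $Z$, and this produces the factor $K$.

### 1.4 Organisation of the manuscript

Section 2 collects formulas for the kernels and the Gaussian inequalities we need. Section 3 states the results in full, and Section 4 proves them. Section 5 discusses open questions. Appendix A contains the estimates for a one-dimensional example.

## 2 Preliminaries

We use three elementary facts. Since $\mu$ has no atoms, testing with indicators of small sets gives
$$\operatorname{Gap}(P)\le\operatorname*{ess\,inf}_{x\sim\mu}P(x,\mathcal X\setminus\{x\}).\tag{2.1}$$
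If $P$ is a positive operator on $L^2_\mu$, the spectral theorem gives
$$\mathcal E(P,f)\le\mathcal E(P^K,f)\le\min\{K\mathcal E(P,f),\|f\|^2_{L^2_\mu}\},\qquad \operatorname{Gap}(P^K)\ge\tfrac12\min\{1,K\operatorname{Gap}(P)\}.\tag{2.2}$$
Finally, for a finite measure $\nu$,
$$\frac12\iint(f(x)-f(y))^2\,\nu(dx)\nu(dy)=\nu(\mathcal X)\min_{b\in\mathbb R}\int(f-b)^2d\nu.\tag{2.3}$$

### 2.1 Single-proposal pCN

Fix $r$, and let $T=Q_{\sqrt r}$ be half a proposal step. For $\ell>0$, put
$$A_\ell=\{w>\ell\},\qquad\theta_\ell=T\mathbb 1_{A_\ell}.$$
The next lemma uses the level-set decomposition of Rudolf and Ullrich [RU13].

**Lemma 2.1.** *For $F\in L^2_\mu$ and any Borel function $(\ell,m)\mapsto H_\ell(m)$,*
$$\mathcal E(M_r,F)\le\int_0^\infty\!\!\int_{A_\ell}\int\theta_\ell(m)\,(F(x)-H_\ell(m))^2\,T(x,dm)\,\mu_0(dx)\,d\ell.$$
*In particular, $M_r$ is a positive operator.*

*Proof.* Let $m\sim\mu_0$, and given $m$, let $X,Y$ be independent with law $T(m,\cdot)$. Then $(X,Y)$ has law $\mu_0(dx)Q_r(x,dy)$. Since $w(X)\wedge w(Y)=\int_0^\infty\mathbb 1_{A_\ell}(X)\mathbb 1_{A_\ell}(Y)\,d\ell$,
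$$\mathcal E(M_r,F)=\int_0^\infty\tfrac12\,\mathbb E\big[\mathbb 1_{A_\ell}(X)\mathbb 1_{A_\ell}(Y)(F(X)-F(Y))^2\big]\,d\ell.$$
Condition on $m$ and apply (2.3) with $\nu=\mathbb 1_{A_\ell}T(m,\cdot)$ and $b=H_\ell(m)$. Reversibility of $T$ gives the inequality. Taking $H_\ell=0$ gives $\mathcal E(M_r,F)\le\|F\|^2_{L^2_\mu}$, which is positivity. ∎

### 2.2 Multiproposal pCN

Let $Z\sim\mu_0$, and given $Z$, let $X_0,\dots,X_p$ be independent with law $Q_\rho(Z,\cdot)$. Write $w_j=w(X_j)$ and $f_j=f(X_j)$, and read $0/0$ as $0$.

**Lemma 2.2.** *We have*
$$\mathcal E(P_{p,\rho},f)=\frac p2\,\mathbb E\Big[\frac{w_0w_1}{w_0+\dots+w_p}(f_0-f_1)^2\Big]=\frac1{p+1}\,\mathbb E\Big[\min_b\sum_{j=0}^pw_j(f_j-b)^2\Big].\tag{2.4}$$
*Consequently $P_{p,\rho}$ is positive, and*
$$\tfrac12\,\mathcal E(M_{\rho^2},f)\le\mathcal E(P_{p,\rho},f)\le p\,\mathcal E(M_{\rho^2},f).\tag{2.5}$$

The upper bound in (2.5) is a case of [PZ24, Theorem 1].

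*Proof.* The first identity follows from $\mu(dx)Q_\rho(x,dz)=w(x)\mu_0(dz)Q_\rho(z,dx)$ and exchangeability. The second follows from (2.3) with $\nu=\sum_jw_j\delta_{X_j}$. Choosing $b=0$ gives positivity.

Each index belongs to $p$ pairs, so
$$\min_b\sum_jw_j(f_j-b)^2\ge\frac1p\sum_{i<j}\frac{w_iw_j}{w_i+w_j}(f_i-f_j)^2.$$
Now (2.5) follows from $\frac12(w_0\wedge w_1)\le\frac{w_0w_1}{w_0+w_1}\le w_0\wedge w_1$. ∎

### 2.3 Multiple-Try pCN

From $x$, MTpCN draws $X_1,\dots,X_p$ independently from $Q_\rho(x,\cdot)$ and selects $Y=X_j$ with probability proportional to $w(X_j)$. It then draws $Z_1,\dots,Z_{p-1}$ independently from $Q_\rho(Y,\cdot)$, and accepts $Y$ with probability
$$1\wedge\frac{\sum_jw(X_j)}{w(x)+\sum_jw(Z_j)}.\tag{2.6}$$
Its limit for $p=\infty$ proposes from $w(y)Q_\rho(x,dy)/Q_\rho w(x)$ and accepts with probability $1\wedge Q_\rho w(x)/Q_\rho w(y)$ [GHKM26]. We denote these $\mu$-reversible kernels by $P^{\rm MT}_{p,\rho}$.

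### 2.4 Hypercontractivity

For $q\neq0$, write $\|u\|_q=(\int|u|^qd\mu_0)^{1/q}$. The following classical inequalities are dimension free and hold for every Gaussian measure $\mu_0$.

**Theorem 2.3** (Nelson [Nel73], Borell [Bor82]; see also [MOS13]).

1. *If $1<t<q$ and $\sigma^2\le\frac{t-1}{q-1}$, then $\|Q_\sigma u\|_q\le\|u\|_t$.*
2. *If $q<t<1$, $\sigma^2\le\frac{1-t}{1-q}$ and $u\ge0$, then $\|Q_\sigma u\|_q\ge\|u\|_t$.*

We apply them conditionally on the starting point.

**Lemma 2.4.** *Fix $x\in\mathcal X$ and integers $j\ge0$, $k\ge1$. Let $U\sim T^j(x,\cdot)$ and $W\sim T^k(U,\cdot)$.*

1. *If $j\le k$ and $0\le\varphi\le1$, then $\mathbb E\big[(T^k\varphi(U))^{-1/2}\big]\le(\mathbb E\varphi(W))^{-2}$.*
2. *Let $j=1$ and $k=K-1$ with $K\ge6$. For bounded $u$ with $\mathbb Eu(W)=0$ and any Borel set $B$,*
$$\big(\mathbb E[(T^ku(U))^4]\big)^{1/2}\le\frac3K\,\mathbb Eu(W)^2,\qquad\big(\mathbb E[T^k(U,B)^{-2}]\big)^{1/2}\le\mathbb P(W\in B)^{-2}.$$

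*Proof.* With independent $\xi,\xi'\sim\mu_0$, we may write
$$U=r^{j/2}x+\sqrt{1-r^j}\,\xi,\qquad W=r^{(j+k)/2}x+\sqrt{1-r^{j+k}}\,\big(\sigma\xi+\sqrt{1-\sigma^2}\,\xi'\big),$$
where
$$\sigma^2=\frac{r^k(1-r^j)}{1-r^{j+k}}=\frac{\sum_{i=k}^{k+j-1}r^i}{\sum_{i=0}^{k+j-1}r^i}\le\frac j{j+k}.$$
Thus $T^ku(U)=Q_\sigma\tilde u(\xi)$, where $\tilde u(y)=u(r^{(j+k)/2}x+\sqrt{1-r^{j+k}}\,y)$. Moreover, $\tilde u(\xi)$ has the law of $u(W)$.

In item 1 we have $\sigma^2\le1/2$. Apply Theorem 2.3(2) with $(q,t)=(-\frac12,\frac14)$, and use $\varphi^{1/4}\ge\varphi$.

In item 2 we have $\sigma^2\le1/K\le1/6$. Theorem 2.3(1) and the Hermite expansion of the centred function $\tilde u$ give
$$\|Q_\sigma\tilde u\|_4\le\|Q_{\sqrt3\sigma}\tilde u\|_2\le\sqrt3\,\sigma\|\tilde u\|_2.$$
The last claim is Theorem 2.3(2) with $(q,t)=(-2,\frac12)$. ∎

## 3 Main Results

**Theorem 3.1.** *Let $\mu$ be any target, and suppose that $\underline a_r\ge a>0$. If $K\ge1$ is an integer and $p\ge K^2a^{-4K}$, then*
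$$\mathcal E(M_r^K,f)\le240\,\mathcal E(P_{p,r^{K/2}},f)\qquad\text{for all }f\in L^2_\mu.$$

Because the comparison holds for each $f$, it controls Monte Carlo errors as well as spectral gaps. For $f$ with mean zero and variance one, let
$$\tau(P,f)=\langle f,(I+P)(I-P)^{-1}f\rangle_\mu\in[0,\infty]$$
be the asymptotic variance of its ergodic averages.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*
$$\tau(P_{p,r^{K/2}},f)\le480\Big(1+\frac{\tau(M_r,f)}K\Big).$$
*Moreover, if $\underline a_r\ge a>0$, then for every $p\ge1$,*
$$G_p(\mu)\ge c\min\Big\{1,\ \operatorname{Gap}(M_r)\Big(1+\frac{\log p}{\log(2/a)}\Big)\Big\}.\tag{3.1}$$

**Remark 3.3.** Existing estimates for pCN now transfer to mpCN with a gain. For example, let $\Phi$ be convex and $L$-smooth on $\mathbb R^d$, with its minimum at $0$ and $L\operatorname{tr}\mathcal C\ge1$. By [ALPW24, Section 6], the choice $1-r^2=(2L\operatorname{tr}\mathcal C)^{-1}$ gives $\underline a_r\ge c$ and $\operatorname{Gap}(M_r)\ge c/(L\operatorname{tr}\mathcal C)$. Hence
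$$G_p(\mu)\ge c\min\Big\{1,\frac{\log(2p)}{L\operatorname{tr}\mathcal C}\Big\}.$$

The next theorem shows that the dependence on $p$ and $a$ is of the right order, however mpCN is tuned.

**Theorem 3.4.**

1. *The two-sided estimate (1.1) holds for all $p\ge1$ and $g\in(0,1/2]$.*
2. *There is a universal $a_0\in(0,1)$ with the following property. For every $a\in(0,a_0]$, $\kappa\in(0,1]$ and $p\ge1$, there are a target on $\mathbb R$ and an $r$ with $\underline a_r\ge a$ such that, if $\mathcal E(P_{p,\rho},\cdot)\ge\kappa\,\mathcal E(M_r^K,\cdot)$ for some $\rho$, then*
$$K\le\frac C\kappa\,\frac{\log(2p/(\kappa a))}{\log(1/a)}.$$

The extremal targets contain a rare region where pCN seldom accepts. For bounded observables, the cost of such a region is proportional to its mass. In particular, the next result applies when $\underline a_r=0$. It is a comparison with remainder, of the kind studied in [ALPW22].

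**Theorem 3.5.** *Let $\mu$ be any target, $r\in[0,1)$ and $\alpha\in(0,1]$. If $K\ge1$ is an integer and $p\ge K^2(4/\alpha)^{4K}$, then every bounded $f$ satisfies*
$$\mathcal E(M_r^K,f)\le240\,\mathcal E(P_{p,r^{K/2}},f)+(K+1)\,\mu\{x:a_r(x)<\alpha\}\,(\sup f-\inf f)^2.$$

For MTpCN, the analogue of Theorem 3.1 fails already at $K=1$.

**Theorem 3.6.** *Let $\mu_0=\mathcal N(0,1)$ on $\mathbb R$. Let $\Phi(x)=x$ for $x\ge0$ and $\Phi(x)=-\log(1-x)$ for $x<0$. Then $\Phi$ is $1$-Lipschitz, and $\operatorname{Gap}(M_r)>0$ for all $r\in(0,1)$. However, $\operatorname{Gap}(P^{\rm MT}_{p,\rho})=0$ for all $2\le p\le\infty$ and $\rho\in[0,1)$, except for the exact sampler $(p,\rho)=(\infty,0)$.*

Poor tail behaviour of multiple-try methods with these weights is known for random-walk proposals [GMZ23, CPW25]. In the present setting, the example settles a point left open in [CGMS26]. Their Theorem 3.3, the Wasserstein contraction of $P^{\rm MT}_{\infty,\rho}$, does not extend to unbounded Lipschitz potentials, because that contraction implies a spectral gap [CGMS26, Theorem 3.6].

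## 4 Proofs of the main results

### 4.1 Proofs for multiproposal pCN

#### 4.1.1 Comparison with thinned pCN

For $K=1$, Theorem 3.1 follows from (2.5). We therefore assume $K\ge2$, so that $p\ge4$. Set $\rho=r^{K/2}$, which gives $Q_\rho=T^K$. Both Dirichlet forms are continuous on $L^2_\mu$, so we may take $f$ bounded.

Define the set of *good centres at level* $\ell>0$ by
$$B_\ell=\big\{z:\ p\,Q_\rho(1\wedge w/\ell)(z)\ge1\big\},\qquad\Lambda(z)=\sup\{\ell>0:z\in B_\ell\},$$
with $\sup\emptyset=0$. The map $\ell\mapsto Q_\rho(1\wedge w/\ell)(z)$ is continuous, nonincreasing, and tends to $0$ at infinity. Hence $\Lambda$ is finite and Borel, and
$$B_\ell=\{\Lambda\ge\ell\},\qquad p\int\big(w(y)\wedge\Lambda(z)\big)\,Q_\rho(z,dy)=\Lambda(z).\tag{4.1}$$

If $\Lambda(z)>0$, let $h(z)$ be the mean of $f$ under the measure proportional to $(w(y)\wedge\Lambda(z))Q_\rho(z,dy)$. Otherwise put $h(z)=0$. Finally, set
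$$V_\ell(x)=\int_{B_\ell}(h(z)-f(x))^2\,Q_\rho(x,dz),\qquad\mathcal B=\int_0^\infty\!\!\int_{A_\ell}V_\ell(x)\,\mu_0(dx)\,d\ell.$$

We first show that the mpCN form controls $\mathcal B$.

**Proposition 4.1.** $\mathcal B\le3e\,\mathcal E(P_{p,\rho},f)$.

*Proof.* In the notation of Lemma 2.2, integrating over $\ell$ gives
$$\mathcal B=\mathbb E\big[(w_0\wedge\Lambda(Z))(f_0-h(Z))^2\big].$$
Fix $z$ with $\Lambda=\Lambda(z)>0$, and condition on $Z=z$ throughout.

By (4.1), $\mathbb P(w_j>\Lambda)\le1/p$. The event $\Omega=\{w_2,\dots,w_p\le\Lambda\}$ therefore has probability at least $(1-1/p)^{p-1}\ge1/e$. Since $\mathbb E[w_j\mid w_j\le\Lambda]\le\mathbb E[w_j\wedge\Lambda]=\Lambda/p$, we also have
$$\mathbb E[w_2+\dots+w_p\mid\Omega]\le\Lambda.$$
Restrict to $\Omega$ and apply Jensen's inequality in $w_2,\dots,w_p$. This gives
$$\mathbb E\Big[\frac{w_0w_1}{w_0+\dots+w_p}\,\Big|\,X_0,X_1\Big]\ge\frac1e\,\frac{w_0w_1}{w_0+w_1+\Lambda}\ge\frac{(w_0\wedge\Lambda)(w_1\wedge\Lambda)}{3e\Lambda}.$$
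The last step holds because the middle expression increases in $w_0$ and in $w_1$. By (2.3) and (4.1),
$$\frac p2\,\mathbb E\Big[\frac{(w_0\wedge\Lambda)(w_1\wedge\Lambda)}{3e\Lambda}(f_0-f_1)^2\Big]=\frac1{3e}\,\mathbb E\big[(w_0\wedge\Lambda)(f_0-h(z))^2\big].$$
Integrate over $z$ and use (2.4). ∎

Next we show that good centres are typical. This is the only place where the acceptance probability enters.

**Proposition 4.2.** *For $j\in\{K-2,K\}$ and $\mu$-a.e. $x$,*
$$T^j(x,B_{w(x)})\ge1-1/K.\tag{4.2}$$
*Moreover, for $\mu_0$-a.e. $m$ and all $\ell>0$,*
$$q_\ell(m):=T^{K-1}(m,B_\ell)\ge(1-1/K)\,\theta_\ell(m).\tag{4.3}$$

*Proof.* Since $Q_s$ preserves $\mu_0$, a $\mu_0$-null set is $Q_s(x,\cdot)$-null for $\mu_0$-a.e. $x$. We use this without further comment.

For $w(x),w(y)>0$,
$$1\wedge\frac{w(y')}{w(x)}\ge\Big(1\wedge\frac{w(y)}{w(x)}\Big)\Big(1\wedge\frac{w(y')}{w(y)}\Big).$$
Integrating against $Q_{r^n}(x,dy)Q_r(y,dy')$ gives $a_{r^{n+1}}(x)\ge a\,a_{r^n}(x)$. Hence $a_{r^n}(x)\ge a^n$ for $\mu$-a.e. $x$ and all $n\ge1$.

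Fix such an $x$, and put $\varphi=1\wedge w/w(x)$. The complement of $B_{w(x)}$ is $\{T^K\varphi<1/p\}$. With $n=(j+K)/2\in\{K-1,K\}$, we have
$$T^{j+K}\varphi(x)=a_{r^n}(x)\ge a^K.$$
Markov's inequality and Lemma 2.4(1) now yield
$$T^j(x,B_{w(x)}^c)\le p^{-1/2}\,T^j\big[(T^K\varphi)^{-1/2}\big](x)\le p^{-1/2}a^{-2K}\le1/K.$$

For (4.3), note that $B_{w(y)}\subset B_\ell$ when $y\in A_\ell$. Therefore
$$q_\ell(m)\ge\int_{A_\ell}T^{K-2}(y,B_{w(y)})\,T(m,dy)\ge(1-1/K)\,\theta_\ell(m).\qquad∎$$

We can now define the smoothed function. For $x$ satisfying (4.2), let
$$F(x)=\frac1{Q_\rho(x,B_{w(x)})}\int_{B_{w(x)}}h(z)\,Q_\rho(x,dz),$$
and put $F=0$ elsewhere.

**Proposition 4.3.** *We have $\|f-F\|_{L^2_\mu}^2\le2\mathcal B$ and $K\,\mathcal E(M_r,F)\le(\sqrt2+\tfrac52)^2\,\mathcal B$.*

*Proof.* Put $H_\ell=T^{K-1}(\mathbb 1_{B_\ell}h)/q_\ell$ where $q_\ell>0$, and $H_\ell=0$ elsewhere.

Fix $x$ such that (4.2) holds and (4.3) holds for $T(x,\cdot)$-a.e. $m$. This covers $\mu$-a.e. $x$. Fix also $0<\ell<w(x)$. Let $m\sim T(x,\cdot)$ and $Z\sim T^{K-1}(m,\cdot)$, and write
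$$E=\{Z\in B_{w(x)}\},\qquad V=V_\ell(x),\qquad q=q_\ell(m).$$
Then $E\subset\{Z\in B_\ell\}$, $\mathbb P(E)\ge1-1/K\ge1/2$, and $F(x)=\mathbb E[h(Z)\mid E]$.

*Step 1: distance to $f$.* Jensen's inequality gives $(F(x)-f(x))^2\le V/\mathbb P(E)\le2V$. Integrating over $\ell\in(0,w(x))$ and then against $\mu_0(dx)$ proves the first claim.

*Step 2: change of level.* Put $b=\mathbb E[h(Z)\mid Z\in B_\ell]$ and $u=\mathbb 1_{B_\ell}(h-b)$. Then $\mathbb Eu(Z)=0$ and $\mathbb Eu(Z)^2\le V$. Since
$$F(x)-b=\frac{\operatorname{Cov}(u(Z),\mathbb 1_E)}{\mathbb P(E)},$$
the Cauchy–Schwarz inequality gives
$$(F(x)-b)^2\le V\,\frac{\mathbb P(E^c)}{\mathbb P(E)}\le\frac V{K-1}\le\frac{2V}K.\tag{4.4}$$

*Step 3: half a pCN step.* Let $N=T^{K-1}u(m)$. Where $q>0$, we have $H_\ell(m)-b=N/q$. Where $q=0$, both $N$ and $\theta_\ell(m)$ vanish. By (4.3),
$$J:=\mathbb E\big[\theta_\ell(m)(H_\ell(m)-b)^2\big]\le\frac K{K-1}\,\mathbb E\frac{N^2}q.$$

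Suppose first that $2\le K\le5$. As $u$ vanishes off $B_\ell$, Cauchy–Schwarz gives $N^2\le q\,T^{K-1}(u^2)(m)$. Hence
$$J\le\frac{K}{K-1}V\le\frac{25}4\,\frac VK.$$

If $K\ge6$, Lemma 2.4(2) gives
$$J\le\frac K{K-1}\,(\mathbb EN^4)^{1/2}(\mathbb Eq^{-2})^{1/2}\le3\Big(\frac K{K-1}\Big)^3\frac VK\le\frac{25}4\,\frac VK.$$

Combine these bounds with (4.4), using $\theta_\ell\le1$ and Minkowski's inequality:
$$\mathbb E\big[\theta_\ell(m)(F(x)-H_\ell(m))^2\big]\le\big(\sqrt2+\tfrac52\big)^2\,\frac{V_\ell(x)}K.$$
Lemma 2.1 now gives the second claim. ∎

*Proof of Theorem 3.1.* The square root of a Dirichlet form is a seminorm. By (2.2) and Proposition 4.3,
$$\mathcal E(M_r^K,f)^{1/2}\le\|f-F\|_{L^2_\mu}+\big(K\mathcal E(M_r,F)\big)^{1/2}\le\big(2\sqrt2+\tfrac52\big)\mathcal B^{1/2}.$$
Apply Proposition 4.1, and note that $3e(2\sqrt2+\frac52)^2<240$. ∎

*Proof of Corollary 3.2.* We have the variational formula
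$$\langle f,(I-P)^{-1}f\rangle_\mu=\sup_u\{2\langle f,u\rangle_\mu-\mathcal E(P,u)\}.$$
With Theorem 3.1, it gives $\tau(P_{p,r^{K/2}},f)\le480\langle f,(I-M_r^K)^{-1}f\rangle_\mu$. For $t\in[0,1)$,
$$\frac1{1-t^K}\le1+\frac1{K(1-t)}\le1+\frac1K\,\frac{1+t}{1-t}.$$
The first claim follows from the spectral theorem and the positivity of $M_r$.

For (3.1), take $K=\lfloor\log p/(4\log(2/a))\rfloor$. If $K\ge1$, then $K^2a^{-4K}\le(2/a)^{4K}\le p$, so Theorem 3.1 and (2.2) give
$$G_p(\mu)\ge\tfrac1{480}\min\{1,K\operatorname{Gap}(M_r)\}.$$
If $K=0$, then (2.5) gives $G_p(\mu)\ge\frac12\operatorname{Gap}(M_r)$. Finally, $1+\log p/\log(2/a)\le9\max\{1,K\}$. ∎

#### 4.1.2 Targets with regions of low acceptance

*Proof of Theorem 3.5.* We prune the state space, as one does to find a subgraph of large minimum degree. Let
$$k(x,dy)=\big(1\wedge w(y)/w(x)\big)\,Q_r(x,dy).$$
Define
$$S_0=\{w>0\},\qquad S_{j+1}=\{x\in S_j:k(x,S_j)\ge\alpha/4\},\qquad S=\bigcap_jS_j.$$
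By continuity from above, $k(x,S)\ge\alpha/4$ for every $x\in S$.

Put $R_j=S_j\setminus S_{j+1}$ and $R=S_0\setminus S$. Considering the first stage at which either point of a pair is removed, we see that
$$R\times S_0\subset\bigcup_j\big[(R_j\times S_j)\cup(S_j\times R_j)\big].$$
The measure $\mu(dx)k(x,dy)$ is symmetric and is carried by $S_0\times S_0$. Therefore
$$\alpha\big(\mu(R)-\mu\{a_r<\alpha\}\big)\le\int_Ra_r\,d\mu\le2\sum_j\int_{R_j}k(x,S_j)\,\mu(dx)\le\frac\alpha2\,\mu(R).$$
It follows that $\mu(R)\le2\mu\{a_r<\alpha\}$. If $\mu(S)=0$, the theorem is now immediate.

Otherwise, let $M^S$, $P^S$ and $\mathcal E^S$ be the two kernels and the Dirichlet form for the target $\mu(\cdot\mid S)$. For this target, the pCN acceptance probability is at least $\alpha/4$.

For $x\in S$ and $A\subset S$, we have $M_r(x,A)\le M^S(x,A)$. A stationary $M_r$-path of $K$ steps meets $R$ with probability at most $(K+1)\mu(R)$. Hence
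$$\mathcal E(M_r^K,f)\le\mu(S)\,\mathcal E^S((M^S)^K,f)+\tfrac12(K+1)\,\mu(R)\,(\sup f-\inf f)^2.$$
By Theorem 3.1, the first term is at most $240\,\mu(S)\,\mathcal E^S(P^S,f)$. The last expression in (2.4) is increasing and homogeneous of degree one in $w$, so
$$\mu(S)\,\mathcal E^S(P^S,f)\le\mathcal E(P_{p,r^{K/2}},f).\qquad∎$$

#### 4.1.3 Optimality

Both parts of Theorem 3.4 rest on a truncated Gaussian target whose variance before truncation is twice that of the reference measure. The estimates are proved in Appendix A.

**Proposition 4.4.** *Let $\delta\in(0,1)$, let $N\ge2$ be an integer, and suppose that $D=N\delta\ge1$. On $\mathbb R$, take $\mu_0=\mathcal N(0,1)$ and $w(x)\propto e^{x^2/4}\mathbb 1_{[0,D]}(x)$. Put $r=1-\delta^2$ and $\lambda=\delta^2D^2$. There is a universal $c_0\in(0,1)$ such that*
$$\underline a_r\ge c_0e^{-2\lambda},\qquad\operatorname{Gap}(M_r)\ge c_0\min\{\delta^2,e^{-5\lambda}\}.\tag{4.5}$$
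*For all $p$, all $\rho$ and all $x\in[0,D]$, writing $v=1-\rho^2$,*
$$\operatorname{Gap}(P_{p,\rho})\le40v,\qquad P_{p,\rho}(x,\mathbb R\setminus\{x\})\le2p\,e^{-vx^2/4}.\tag{4.6}$$

*Proof of Theorem 3.4(1).* Suppose that $G(\mu)\ge g$, and choose $r$ with $\operatorname{Gap}(M_r)\ge g/2$. By (2.1), $\underline a_r\ge g/2$. Since $\log(4/g)\le3\log(1/g)$, the lower bound in (1.1) follows from (3.1).

For the upper bound, note that $G_p\le1$ always, and that $G(\mu_0)=1$. It therefore suffices to treat $g$ below a universal constant. In Proposition 4.4, take
$$\delta^2=g/c_0,\qquad N=\Big\lfloor\delta^{-2}\sqrt{\tfrac15\log(\delta^{-2})}\Big\rfloor.$$
Then $e^{-5\lambda}\ge\delta^2$, so $G(\mu)\ge g$. Also $D^2\ge c\,g^{-1}\log(1/g)$.

By (4.6) and (2.1),
$$\operatorname{Gap}(P_{p,\rho})\le\min\{40v,\ 2pe^{-vD^2/4}\}.$$
If $v\le4D^{-2}\log(p/g)$, the first term is at most $Cg\log(p/g)/\log(1/g)$. Otherwise the second term is at most $2g$. This proves the upper bound. ∎

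*Proof of Theorem 3.4(2).* Put $a_0=c_0^2$. In Proposition 4.4, take $\lambda=\frac14\log(1/a)$ and $\delta^2=\sqrt\lambda/N$, with $N$ large. Then $\underline a_r\ge c_0\sqrt a\ge a$ and $\operatorname{Gap}(M_r)\ge c_0\delta^2$.

Assume that the comparison holds for some $\rho$, and test it with the indicator of $I_\varepsilon=[D-\varepsilon,D]$. As $\varepsilon\to0$, (2.2) gives
$$\mathcal E(M_r^K,\mathbb 1_{I_\varepsilon})\ge\mathcal E(M_r,\mathbb 1_{I_\varepsilon})\ge(a-o(1))\,\mu(I_\varepsilon).$$
With (4.6), this yields $\kappa a\le2pe^{-vD^2/4}$, that is,
$$v\le\frac{4\delta^2}\lambda\log\frac{2p}{\kappa a}.$$
Comparing spectral gaps, we obtain
$$\frac\kappa2\min\{1,c_0K\delta^2\}\le\operatorname{Gap}(P_{p,\rho})\le40v\le\frac{160\,\delta^2}\lambda\log\frac{2p}{\kappa a}.$$
For $N$ large in terms of $a$, $\kappa$ and $p$ only, the right side is less than $\kappa/2$. The minimum is then $c_0K\delta^2$, and the bound on $K$ follows. ∎

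### 4.2 Proof for Multiple-Try pCN

*Proof of Theorem 3.6.* We have $0<\Phi'\le1$, and $w(rx)\ge r\,w(x)$ for all $x$. Hence $\underline a_r\ge r\,\mathbb Ee^{-|\xi|}\ge r/e$, where $\xi\sim\mathcal N(0,1)$.

To obtain a gap for $M_r$, we use a standard compactness argument; compare [AtP07]. Let $m_r(x,y)$ be the density of $Q_r(x,\cdot)$ with respect to $\mu_0$. The accepted part of $M_r$ is a Hilbert–Schmidt operator on $L^2_\mu$, because
$$\iint\frac{(w(x)\wedge w(y))^2}{w(x)w(y)}\,m_r(x,y)^2\,\mu_0(dx)\mu_0(dy)\le\iint m_r^2\,d\mu_0\,d\mu_0=\frac1{1-r^2}.$$
The rejected part is multiplication by $1-a_r(x)$. By Weyl's theorem, the essential spectrum of $M_r$ lies in $[0,1-r/e]$. The eigenvalue $1$ is simple, since $\mathcal E(M_r,f)=0$ forces $f$ to be constant. Thus $\operatorname{Gap}(M_r)>0$.

For MTpCN, by (2.1) it suffices to show that the probability of moving tends to zero in one tail.

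*Case $2\le p<\infty$ and $\rho>0$.* Let $S$ be the sum of the absolute values of the $p+1$ standard normal variables that generate $X_1,\dots,X_p$ and $Z_1$. Then $|X_j-\rho x|\le S$ and $|Z_1-\rho^2x|\le S$. For $x>0$, (2.6) is at most $p\,e^{-\rho(1-\rho)x+2S}$. Its expectation tends to $0$ as $x\to+\infty$.

*Case $p=\infty$ and $\rho>0$.* We have $Q_\rho w(y)\ge w(\rho y)/e$. For $x>0$, the probability of moving is at most
$$\int\frac{w(y)}{Q_\rho w(y)}\,Q_\rho(x,dy)\le e^{1-\rho(1-\rho)x}\,\mathbb Ee^{2|\xi|},$$
which tends to $0$ as $x\to+\infty$.

*Case $p<\infty$ and $\rho=0$.* The expectation of (2.6) is at most $p/w(x)$, which tends to $0$ as $x\to-\infty$. ∎

## 5 Summary and Outlook

One mpCN step is always worth at least a constant times $1+\log p/\log(2/a)$ steps of a pCN chain whose acceptance probability is at least $a$. This holds for every observable and every likelihood, and the order cannot be improved. It complements the factor-$p$ upper bound of [PZ24], and it supplies a tuning rule that attains the guarantee, namely $\rho=r^{K/2}$.

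Two questions remain open. The factor $\log(1/g)$ in (1.1) arises because a single $\rho$ must serve both the bulk and a rare region, and we do not know whether randomizing $\rho$ removes it on every target. Also, our estimates are $L^2_\mu$ statements. They do not address the warm-up from a fixed starting point, where the experiments of [CGMS26] suggest further gains.

## Appendix A. Additional proofs

*Proof of Proposition 4.4.* The target has Lebesgue density $e^{-x^2/4}/Z_D$ on $[0,D]$, where $e^{-1/4}\le Z_D\le\sqrt\pi$.

*Step 1: the bounds for mpCN.* For $Y\sim Q_s(x,\cdot)$, a Gaussian integral gives
$$a_s(x)\le e^{-x^2/4}\,\mathbb Ee^{Y^2/4}=\sqrt{\frac2{1+s^2}}\,\exp\Big(-\frac{(1-s^2)x^2}{4(1+s^2)}\Big)\le2e^{-(1-s)x^2/4}.$$
The probability that mpCN moves from $x$ is at most $p\,a_{\rho^2}(x)$. This proves the second bound in (4.6).

For the first, take $f(x)=x$ and $b=\rho Z$ in (2.4). Since $\int x^2d\mu\le2$,
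$$\mathcal E(P_{p,\rho},f)\le\iint(x-\rho z)^2\,\mu(dx)Q_\rho(x,dz)=v^2\!\int x^2d\mu+(1-v)v\le2v.$$
A density bounded by $e^{1/4}$ has variance at least $e^{-1/2}/12>1/20$. Hence $\operatorname{Gap}(P_{p,\rho})\le40v$.

*Step 2: the pCN acceptance probability.* Let $x,y\in[0,D]$ with $|x-y|\le2\delta$. Then
$$\delta^2\le1-r^2\le2\delta^2,\qquad|y-rx|\le2\delta+\delta^2x,\qquad w(y)/w(x)\ge e^{-\delta x}.$$
The Lebesgue density of an accepted move from $x$ to $y$ therefore satisfies
$$k(x,y)\ge\frac1{2\sqrt\pi\,\delta}\,e^{-(2+\delta x)^2/2-\delta x}\ge\frac c\delta\,e^{-2\delta^2x^2}.\tag{A.1}$$
Integrating over $y$ gives $\underline a_r\ge ce^{-2\lambda}$.

*Step 3: the pCN spectral gap.* We use a discrete Hardy inequality, as in [Mic99]. For $0\le i<N$, put
$$x_i=i\delta,\qquad I_i=[x_i,x_i+\delta),\qquad\pi_i=e^{-x_i^2/4},\qquad\Pi_i=\sum_{j=i}^{N-1}\pi_j.$$
Let $\bar f_i$ be the Lebesgue average of $f$ on $I_i$. For $1\le i<N$, put
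$$U_i=\delta^{-2}\iint_{(I_{i-1}\cup I_i)^2}(f(x)-f(y))^2\,dx\,dy.$$

On $I_{i-1}\cup I_i$ we have $x^2/4+2\delta^2x^2\le x_i^2/4+5\delta^2x_i^2+C$. Each pair $(x,y)$ belongs to at most two of these squares. Thus (A.1) gives
$$\mathcal E(M_r,f)\ge c\,\delta\sum_{i\ge1}\pi_i\,e^{-5\delta^2x_i^2}\,U_i.\tag{A.2}$$

Put $u_i=\bar f_i-\bar f_0$. Jensen's inequality gives
$$(u_i-u_{i-1})^2\le U_i\quad(i\ge1),\qquad\delta^{-1}\int_{I_i}(f-\bar f_i)^2dx\le U_{\max\{i,1\}}\quad(i\ge0).$$
Summation by parts gives
$$\sum_{i\ge1}\pi_iu_i^2=\sum_{i\ge1}\Pi_i(u_i^2-u_{i-1}^2)\le2\sum_{i\ge1}\Pi_i|u_i|\,|u_i-u_{i-1}|.$$
By Cauchy–Schwarz, $\sum_i\pi_iu_i^2\le4\sum_{i\ge1}\Pi_i^2U_i/\pi_i$. Since $\pi_0\le C\pi_1$ and $\Pi_i\ge\pi_i$, we obtain
$$\operatorname{Var}_\mu f\le\int(f-\bar f_0)^2d\mu\le C\,\delta\sum_{i\ge1}\pi_i\Big(\frac{\Pi_i}{\pi_i}\Big)^2U_i.\tag{A.3}$$

Finally,
$$\frac{\Pi_i}{\pi_i}\le1+\frac1\delta\int_0^\infty e^{-x_it/2-t^2/4}\,dt\le1+\frac1\delta\min\Big\{\sqrt\pi,\frac2{x_i}\Big\}.$$
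Hence $e^{-5\delta^2x_i^2}(\pi_i/\Pi_i)^2$ is at least $e^{-5}\delta^2/9$ when $\delta x_i\le1$, and at least $e^{-5\lambda}/9$ otherwise. Comparing (A.2) with (A.3) term by term completes the proof of (4.5). ∎
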